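# The Exact Price of Non-Stationary Attacks in Quantum Key Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum key distribution (QKD) protocol with $N$ rounds loses of order $\sqrt N$ key bits to finite statistics. We determine this loss exactly, against coherent attacks, for finite-dimensional protocols whose key length adapts smoothly to a range of possible channels. For entanglement-based protocols it equals the loss against collective attacks, on all channels of the range at once. For prepare-and-measure protocols this equivalence fails. Eve can weakly measure the fluctuations of the source and then decide which channel to imitate. We prove that this is her optimal strategy, and obtain the exact trade-off between sharpness and robustness as a Gaussian decision problem. We solve that problem in closed form for BB84 with tagged signals. We also give a finite-size reduction from coherent to collective attacks whose security overhead does not grow with $N$ when a fixed fraction of the rounds is discarded.

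## Introduction

A satellite QKD link rarely has the loss for which it was designed. Kato's inequality [1] is sharp only near a guessed channel, so Mannalath, Zapatero, Tamaki and Curty [2] replaced it with mixture-martingale bounds that tolerate a wrong guess. They compare their bounds with the binomial tail, which is optimal for independent and identically distributed (IID) rounds, and ask how much room is left. Behind this lies a question about QKD itself, independent of any proof technique. How much key must be given up because the channel is unknown and the attack need not be stationary?

To first order in $N$, none [3]. At the next order, general methods give only one-sided estimates. Postselection [4,5] multiplies the secrecy error by a power of $N$, which costs of order $\sqrt{N\log N}$ bits. Mixing over a fixed interval, as in Ref. [2], has a cost of the same order. Entropy accumulation and its Rényi versions [6,7] reach $O(\sqrt N)$ through exponential moments and a tradeoff function chosen in advance.

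Gaussian second-order terms are known for BB84, where random sampling applies [8], and for key distillation and privacy amplification from IID states [9–11]. Mertz *et al.* [12] suggested that coherent and collective attacks might be inequivalent at finite size. A separation is known in the different setting of device-independent QKD with random postselection [13].

Here we answer the question at order $\sqrt N$. A coherent attack is written as a superposition of collective attacks, and each of these is split into a secure and an insecure vector. The usual approach bounds the sum of the insecure vectors by counting them. We instead compute their overlaps, which shows that only the fluctuations of Alice's source remain at Eve's disposal. An explicit attack gives the matching converse.

The linear dependence on the insecure weight that we use is due to Refs. [10,11,14]. The description of fluctuations by boson fields is the quantum central limit theorem [15]. A related Gaussian bound for measurements on symmetric states appears in the study of channel coding and simulation [16].

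## Results

### Protocols and penalties

Logarithms are binary, $\zeta$ is a standard normal variable with distribution function $\Phi$, and $0<\varepsilon<1/2$.

A protocol consists of finite-dimensional systems $A,B$, a state $\sigma>0$ on $A$, and a finite POVM $\{M_{zc}\}$ on $AB$. Each round yields a raw key symbol $z$ and a public announcement $c$. A *coherent attack* is any state on $A^NB^N$ with marginal $\sigma^{\otimes N}$, purified by Eve. This is the source-replacement description of prepare-and-measure QKD. Entanglement-based QKD is the case $\dim A=1$, with both users' systems placed in $B$.

The string $\mathbf z$ is hashed to $\ell(\mathbf c)$ bits. Let $\rho_{w\mathbf c}$ be Eve's unnormalized state when the key is $w$, and let $\rho_{\mathbf c}=\sum_w\rho_{w\mathbf c}$. The variable-length secrecy error [17] is
$$\Delta=\tfrac12\sum_{\mathbf c,w}\big\|\rho_{w\mathbf c}-2^{-\ell(\mathbf c)}\rho_{\mathbf c}\big\|_1 ,$$
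averaged over the public hash seed. As in Ref. [2], error correction is encrypted and its cost is subtracted separately.

A *collective attack* is $\psi^{\otimes N}$, where $\psi$ lies in the set $\mathcal M$ of unit vectors in $ABE$ with marginal $\sigma$, and $\dim E=\dim AB$. It has announcement distribution $p_\psi$ and entropy $H(\psi)=H(Z|CE)$. The asymptotic rate is $h(p)=\inf\{H(\psi):p_\psi=p\}$.

Fix a $C^2$ function $f$, defined near the probability simplex, with $f\le h$. Set
$$\mathcal P=\{p:f(p)=h(p)\},\qquad \mathcal C=\{\psi\in\mathcal M:H(\psi)=f(p_\psi)\}.$$
Thus $\mathcal P$ is the range of channels on which the design is sharp, and $\mathcal C$ is the set of optimal collective attacks on them. We assume that $\mathcal P$ is nonempty and that its elements have positive entries. A single guess corresponds to a one-point $\mathcal P$. Any compact set near which $h$ has a $C^2$ extension can occur: multiply the extension by a cutoff, and subtract a smooth nonnegative function vanishing exactly on that set. Optimal attacks need not be unique or of full rank.

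Let $\hat p$ be the empirical distribution of $\mathbf c$. A bounded upper semicontinuous function $s:\mathcal P\to\mathbb R$ is an *achievable penalty* against a class of attacks if there are length rules $\ell_N$ and hash families with two properties:

1. $\limsup_N\sup_{\rm attacks}\Delta\le\varepsilon$.
2. For every $p\in\mathcal P$ and $\delta>0$,
$$\mathbb P_{p^{\otimes N}}\big[\ell_N\ge Nf(\hat p)-\sqrt N\,(s(p)+\delta)\big]\to1. \tag{1}$$

Since $Nf(\hat p)$ has mean $Nh(p)+O(1)$, the finite-size loss on channel $p$ is $\sqrt N s(p)$.

### The optimal penalty

View $\psi$ as a matrix with rows indexed by $AB$ and columns by $E$. The map
$$T\psi=X_\psi=(X_{zc})_{z,c},\qquad X_{zc}=\sqrt{M_{zc}}\,\psi,$$
is an isometry for the Hilbert–Schmidt norm. Up to transposition, Eve's states are $\rho_{zc}=X_{zc}^\dagger X_{zc}$ and $\rho_c=\sum_z\rho_{zc}$. On families of matrices $Y=(Y_{zc})$, define the self-adjoint operators
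$$(L_\psi Y)_{zc}=-\log(X_{zc}X_{zc}^\dagger)\,Y_{zc}+Y_{zc}\log\rho_c,$$
$$S_\psi=L_\psi-\big[f(p)+\partial_cf(p)-p\cdot\nabla f(p)\big]_{p=p_\psi}.$$
Logarithms are taken on supports, and the bracket acts as a scalar on each block $c$. The operator $L_\psi$ is the information density, with mean $H(\psi)$ in $X_\psi$. The operator $S_\psi$ subtracts the key credited to the round.

For $\psi\in\mathcal C$, Lemma 4 gives a unique Hermitian $\Lambda_\psi$ on $A$ with
$$T^\dagger S_\psi X_\psi=\Lambda_\psi\psi,\qquad \operatorname{tr}\sigma\Lambda_\psi=0 .$$
It is the Lagrange multiplier of the source constraint. Put
$$V_\psi=\|S_\psi X_\psi\|^2,\qquad W_\psi=V_\psi-\operatorname{tr}\sigma\Lambda_\psi^2\ge0,\qquad V(p)=\max_{\psi\in\mathcal C,\ p_\psi=p}V_\psi .$$

Let $\phi_\sigma\in AA'$ be the canonical purification of $\sigma$, so that $A'$ is the emitted signal. Take the boson Fock space over $\phi_\sigma^\perp$, with vacuum $\Omega$. Call a Hermitian operator $Y$ on $AA'$ *centered* if its mean in $\phi_\sigma$ is zero, and associate with it the field
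$$\xi(Y)=a(Y\phi_\sigma)+a^\dagger(Y\phi_\sigma).$$
Let $\mathfrak A$ be the von Neumann algebra generated by the $e^{i\xi(Y)}$ with $Y$ acting on $A'$. It describes the fluctuations that Eve can measure. Define
$$F_\psi(x)=\mathbb P\big[x+\sqrt{W_\psi}\,\zeta+s(p_\psi)<0\big],$$
$$\Gamma(s)=\sup\sum_j\big\langle\Omega,\ \Pi_j\,F_{\psi_j}\big(\xi(\Lambda_{\psi_j})\big)\,\Omega\big\rangle. \tag{2}$$
The supremum runs over finite POVMs $\{\Pi_j\}\subset\mathfrak A$ and points $\psi_j\in\mathcal C$.

**Theorem 1.**

*(a) A penalty $s$ is achievable against collective attacks if and only if, on $\mathcal P$,*
$$s(p)\ge s_{\rm iid}(p):=\Phi^{-1}(1-\varepsilon)\sqrt{V(p)}.$$

*(b) It is achievable against coherent attacks if and only if $\Gamma(s)\le\varepsilon$.*

Achievability uses Toeplitz hashing after a public random permutation of the rounds. The converse holds for every length rule and every hash family. The proof is in Supplemental Material I–VI.

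### When coherent attacks help

**Corollary 1.** *For entanglement-based protocols, $s_{\rm iid}$ is achievable against coherent attacks.*

A single protocol therefore attains the IID benchmark on every channel of $\mathcal P$, with no guess. This holds even when the optimal attacks have different variances.

Call $\psi\in\mathcal C$ *extremal* if $V_\psi=V(p_\psi)>0$.

**Corollary 2.** *If two extremal attacks have different values of $\Lambda_\psi/\sqrt{V_\psi}$, then $s_{\rm iid}$ is not achievable against coherent attacks. If all attacks in $\mathcal C$ are extremal and share this value, then it is achievable.*

In particular, a design for one channel, with a unique optimal state on $AB$ and positive variance, pays nothing. A robust design can be forced to pay.

If every $\Lambda_\psi$ commutes with $\sigma$, Eq. (2) becomes classical:
$$\Gamma(s)=\mathbb P\big[\exists\,\psi\in\mathcal C:\ \xi_\psi+\sqrt{W_\psi}\,\zeta+s(p_\psi)<0\big]. \tag{3}$$
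Here $\xi_\psi$ is a centered Gaussian process with covariance $\operatorname{tr}\sigma\Lambda_\psi\Lambda_\varphi$, independent of $\zeta$.

For an example, take BB84 with uniform basis choices and a receiver that gets a qubit or vacuum. With probability $\nu\in(0,1)$ a signal is tagged, and reveals its basis and bit to Eve. This is the usual model of multiphoton pulses [18]. A round is announced as "key" (a detection with both bases $Z$), "err" (a detected error with both bases $X$), or "other". The raw symbol is Alice's bit in key rounds and $0$ otherwise. Write
$$x=p_{\rm key}-\frac\nu4,\qquad y=p_{\rm err},\qquad \kappa_0=\log\frac{2(x-y)}x,\qquad\kappa_1=\log\frac y{x-y}.$$

**Proposition 1.** *Let $\mathcal P$ be a connected compact subset of $\{0<2y<x<(1-\nu)/4\}$. Then*
$$V(p)=2\kappa_1^2y+\kappa_0^2\,\frac{\nu(4-\nu)}{16}.$$
*Let $\Theta$ be the length of the range over $\mathcal P$ of*
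$$\vartheta(p)=\arcsin\sqrt{\kappa_0^2\,\nu(2-\nu)/(16V(p))}.$$
*For every $q>0$,*
$$\Gamma\big(q\sqrt V\big)=\Phi(-q)+\frac{\Theta}{2\pi}e^{-q^2/2}. \tag{4}$$

The first term is the error against collective attacks. The second comes from counting the tagged pulses before choosing the channel. It is positive whenever $\mathcal P$ contains two losses with the same $y/x$. The ratio of the two terms then grows like $\Theta q/\sqrt{2\pi}$.

### A finite-size reduction

The same decomposition gives a bound at every block length. Let $D=(\dim AB)^2$.

**Theorem 2.** *Suppose that a length rule $\ell$ for $n$ rounds, with some hash family, has error at most $\varepsilon$ against all collective attacks. Run $N=n+k$ rounds with $k\ge1$, keep $n$ of them in random order, and apply Toeplitz hashing with the length reduced by $\lambda$ bits (or to zero). Against coherent attacks:*

*(a) For entanglement-based protocols,*
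$$\Delta\le(2N/k)^{D-1}\varepsilon+2^{-\lambda/2}(N+1)^{(D-1)/2}.$$

*(b) In general there is a constant $C$, depending only on $\sigma$ and $\dim B$, such that $\lambda\ge C\log(N/\varepsilon)$ gives*
$$\Delta\le C\big[(N/k)\log(2/\varepsilon)\big]^{D-1}\varepsilon .$$

For fixed $k/N$, this replaces the postselection factor of order $N^{D-1}$ [4,5] by one independent of $N$. Part (a) is close in spirit to the operator de Finetti inequalities of Ref. [19]. The corollaries and Proposition 1 are proved in Supplemental Material VII, and Theorem 2 in Supplemental Material VIII.

## Discussion

The tension between sharpness and robustness studied in Ref. [2] has two parts. The factor that grows with $N$ belongs to the proof technique and can be removed. What remains is $\Gamma$, which no proof can remove. It exceeds the IID error only because Eve can observe the source before choosing the channel.

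Theorem 1 is asymptotic, with the protocol and $\varepsilon$ fixed. It does not certify key rates at a given satellite block length. It assumes finite-dimensional memoryless devices and a fixed raw-key map. The attack in the converse acts on all signals jointly, so a protocol that enforces sequential transmission may have a smaller optimal penalty.

## Supplemental Material I: Secure and insecure vectors

Throughout, $C$ denotes constants independent of $N$ and of the attack, and $N\ge2$.

For a real function $\ell(\mathbf c)$ and a family of matrices $Y=(Y_{\mathbf{zc}})$, define
$$\|Y\|_\ell^2=\inf\Big\{\sum_{\mathbf c}\operatorname{tr}\tau_{\mathbf c}:\ 2^{\ell(\mathbf c)}Y_{\mathbf{zc}}^\dagger Y_{\mathbf{zc}}\le\tau_{\mathbf c}\ \text{ for all }\mathbf z,\mathbf c\Big\}.$$
This is a norm, because $(Y+Y')^\dagger(Y+Y')\le Y^\dagger Y/t+Y'^\dagger Y'/(1-t)$ for $0<t<1$. The first lemma is a variable-length, vector form of the bounds in Refs. [11,14].

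**Lemma 1.** *Let $X=T^{\otimes N}\Psi$ with $\|\Psi\|\le1$.*

*(a) If $X=g+b$, Toeplitz hashing to $\max\{0,\lfloor\ell\rfloor\}$ bits has $\Delta\le\|b\|^2+\|g\|_\ell$.*

*(b) If a fixed hash function with output lengths $\ell$ has error $\Delta$, then $X=g+b$ with $\|g\|_\ell\le1$ and $\|b\|^2\le\Delta$.*

*Proof.* (a) We may assume $\|b\|\le1$. Blocks with no key contribute nothing. In each remaining block $\mathbf c$, round $\ell$ down and write
$$X_{\mathbf z}^\dagger X_{\mathbf z}=b_{\mathbf z}^\dagger b_{\mathbf z}+g_{\mathbf z}^\dagger X_{\mathbf z}+b_{\mathbf z}^\dagger g_{\mathbf z}.$$
The first term contributes at most $\|b\|^2$ in total.

Put $e_{w\mathbf z}=1[\mathbf z\mapsto w]-2^{-\ell}$. Distinct strings collide with probability exactly $2^{-\ell}$. Hence $\mathbb E\sum_we_{w\mathbf z}e_{w\mathbf z'}$ vanishes for $\mathbf z\ne\mathbf z'$, and it is at most $1$ otherwise. For an invertible admissible $\tau$, Cauchy–Schwarz gives
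$$\mathbb E\sum_w\Big\|\sum_{\mathbf z}e_{w\mathbf z}\,g_{\mathbf z}^\dagger X_{\mathbf z}\Big\|_1\le\Big(2^\ell\operatorname{tr}\tau\sum_{\mathbf z}\|\tau^{-1/2}g_{\mathbf z}^\dagger X_{\mathbf z}\|_2^2\Big)^{1/2}\le\Big(\operatorname{tr}\tau\sum_{\mathbf z}\|X_{\mathbf z}\|_2^2\Big)^{1/2}.$$
Summing over $\mathbf c$, the second term contributes at most $\frac12\|g\|_\ell\|X\|$. In the same way, the third contributes at most $\frac12\|g\|_\ell\|b\|$.

(b) In block $\mathbf c$, put $R=2^{-\ell}\rho_{\mathbf c}$ and $R_w=(\rho_{w\mathbf c}-R)_+$. Then $\Delta=\sum_{\mathbf c,w}\operatorname{tr}R_w$. For $\mathbf z\mapsto w$, set
$$g_{\mathbf z}=X_{\mathbf z}(R+R_w)^{-1}R,\qquad b_{\mathbf z}=X_{\mathbf z}(R+R_w)^{-1}R_w,$$
with inverses on supports. Since $\rho_{w\mathbf c}\le R+R_w$, we get $X=g+b$, $g_{\mathbf z}^\dagger g_{\mathbf z}\le R$, and $\sum_{\mathbf z\mapsto w}b_{\mathbf z}^\dagger b_{\mathbf z}\le R_w$. ∎

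**Lemma 2.** *Let $L'$ and $L''$ be the sums of $L_\psi$ over the first $n$ and the last $N-n$ rounds. Let $Y=\kappa(L',L'',\mathbf c)X_\psi^{\otimes N}$ with $|\kappa|\le1$.*

*(a) If $\kappa$ is supported on $L'+L''\ge\ell(\mathbf c)+\lambda$, then $\|Y\|_\ell\le N^C2^{-\lambda/2}$.*

*(b) If $\kappa$ is supported on $L'+L''\le\ell(\mathbf c)-\lambda$, then $|\langle g,Y\rangle|\le N^C2^{-\lambda/2}\|g\|_\ell$ for all $g$.*

*Proof.* Decompose $X_\psi^{\otimes N}$ according to the nonzero eigenvalues of $X_{\mathbf{zc}}X_{\mathbf{zc}}^\dagger$ and of $\rho_{\mathbf c}$, separately on the two groups of rounds. These eigenvalues are products of numbers from a list of bounded length, so there are at most $N^C$ pieces.

A piece has the form $P_{\mathbf{zc}}X_{\mathbf{zc}}Q_{\mathbf c}$. Here $P$ and $Q$ project into eigenspaces of $XX^\dagger$ and $\rho_{\mathbf c}$, with eigenvalues $\alpha$ and $\beta$. On the piece, $L'+L''=\log(\beta/\alpha)$, and $\kappa$ depends only on $\mathbf c$.

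Part (a) follows from $(PXQ)^\dagger PXQ\le\alpha Q\le(\alpha/\beta)\rho_{\mathbf c}$.

For (b), write $g_{\mathbf{zc}}=2^{-\ell/2}K_{\mathbf{zc}}\tau_{\mathbf c}^{1/2}$ with contractions $K_{\mathbf{zc}}$. The piece contributes at most
$$2^{-\lambda/2}\sqrt{\alpha/\beta}\ \Big(\sum_{\mathbf z,\mathbf c}\operatorname{tr}P\Big)^{1/2}\Big(\sum_{\mathbf z,\mathbf c}\|XQ\tau_{\mathbf c}^{1/2}\|_2^2\Big)^{1/2}.$$
The two sums are at most $1/\alpha$ and $\beta\sum_{\mathbf c}\operatorname{tr}\tau_{\mathbf c}$. ∎

## Supplemental Material II: Superpositions of collective attacks

When the protocol permutes the rounds at random, we may symmetrize the attack and give Eve the permutation. This leaves $\Delta$ unchanged. Giving her a purification of the symmetrized state can only increase $\Delta$. For upper bounds it therefore suffices to treat unit vectors $\Psi\in\mathrm{Sym}^N(ABE)$ with marginal $\sigma^{\otimes N}$ [3,4].

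The set $\mathcal M$ is one orbit of the unitary group $U(BE)$. Let $d\psi$ be its invariant probability measure, and put $d(\phi,\psi)=\min_\alpha\|\phi-e^{i\alpha}\psi\|$. Modulo phases, $\mathcal M$ is a compact manifold of dimension $m\le2D-2$. A ball of radius $\varrho\le1$ has measure at most $C\varrho^m$, and $C\varrho^{-m}$ such balls cover $\mathcal M$.

**Lemma 3.** *For every such $\Psi$ and $0<\eta<1/2$, there is a function $\mu$ on $\mathcal M$ with*
$$\Big\|\Psi-\int\mu(\psi)\,\psi^{\otimes N}d\psi\Big\|^2\le2\eta,\qquad\int|\mu|^2\le CN^{m/2}\log^{D-1}(2/\eta).$$

*Proof.* Let $\Xi=\int|\psi\rangle\langle\psi|^{\otimes N}d\psi$. We use Schur–Weyl duality as in Ref. [20]. It decomposes $\mathrm{Sym}^N(A\otimes BE)$ as $\bigoplus_\lambda Q_\lambda^A\otimes Q_\lambda^{BE}$. A state on this space that is invariant under $U(BE)$ has the form $\bigoplus_\lambda\omega_\lambda\otimes I$, so it is determined by its marginal on $A^N$. Hence the twirl of $|\Psi\rangle\langle\Psi|$ is $\Xi$, and
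$$\langle\Psi,F(\Xi)\Psi\rangle=\operatorname{tr}\Xi F(\Xi)\quad\text{for every function }F. \tag{S1}$$

Cover $\mathcal M$ by $CN^{m/2}$ balls of radius $N^{-1/2}$. Suppose $\psi$ lies in the ball centered at $\varphi$. The number of factors of $\psi^{\otimes N}$ found orthogonal to $\varphi$ is binomial, with mean at most $1$. It reaches $j=\lceil\log(2/\eta)\rceil$ with probability at most $1/j!\le\eta$. The symmetric vectors with fewer than $j$ such factors span a space of dimension at most $j^{D-1}$.

Let $P'$ project onto the sum of these spaces over all centers. Its rank is $R\le CN^{m/2}j^{D-1}$, and $\operatorname{tr}\Xi(1-P')\le\eta$.

Now let $P=1[\Xi\ge\eta/R]$. Splitting each trace with $P'$ and $1-P'$ gives $\operatorname{tr}\Xi(1-P)\le2\eta$ and $\operatorname{tr}P\le2R$. Put $\mu(\psi)=\langle\psi^{\otimes N},\Xi^{-1}P\Psi\rangle$. Then $\int\mu\,\psi^{\otimes N}d\psi=P\Psi$. Equation (S1) gives $\|\Psi-P\Psi\|^2\le2\eta$ and $\int|\mu|^2=\operatorname{tr}P$. ∎

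## Supplemental Material III: Overlaps of nearby attacks

For any $\psi\in\mathcal M$, put
$$G(\psi)=H(\psi)-f(p_\psi)\ge0,\qquad\bar S_\psi=S_\psi-G(\psi),\qquad u_\psi=\bar S_\psi X_\psi.$$
Then $\langle X_\psi,u_\psi\rangle=0$. Since $\sigma>0$, the marginal constraint is regular, and the real normal space of $\mathcal M$ at $\psi$ is $\{\Lambda\psi:\Lambda\text{ Hermitian on }A\}$. Decompose
$$T^\dagger u_\psi=\Lambda_\psi\psi+t_\psi,\qquad t_\psi\text{ tangent to }\mathcal M,$$
and put $W_\psi=\|(1-TT^\dagger)u_\psi\|^2$. It follows that
$$\operatorname{tr}\sigma\Lambda_\psi=0,\qquad\|u_\psi\|^2=W_\psi+\operatorname{tr}\sigma\Lambda_\psi^2+\|t_\psi\|^2. \tag{S2}$$

**Lemma 4.** *Every moment of $\bar S_\psi$ in $X_\psi$ is bounded uniformly on $\mathcal M$. The maps $u_\psi$, $\Lambda_\psi$, $t_\psi$ and $\sqrt{W_\psi}$ are Hölder continuous with exponent $1/2$. The function $G$ has gradient $2t_\psi$, and $\|t_\psi\|\le CG(\psi)^{1/3}$.*

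In particular $t_\psi=0$ on $\mathcal C$, so these definitions extend those of the main text.

*Proof.* The operator $L_\psi$ is a sum of two commuting operators. Their moments are bounded because $x|\log x|^j$ is bounded on $[0,1]$.

The function $k(x)=x^2\log x^2$ is $C^1$, and $k'$ is $\frac12$-Hölder on bounded intervals. Thus $\operatorname{tr}k(Y)$ has gradient $k'(Y)$ on Hermitian matrices. This gradient is $\frac12$-Hölder, as one sees from the expansion in eigenvectors
$$\|k'(Y)-k'(Y')\|_2^2=\sum_{i,j}|k'(y_i)-k'(y_j')|^2\,|\langle i|j'\rangle|^2 .$$
Apply this to the Hermitian dilations of each $X_{zc}$ and of the matrices obtained by stacking $X_{zc}$ over $z$. It shows that $L_\psi X_\psi$ is $\frac12$-Hölder and that $dH=2\operatorname{Re}\langle L_\psi X_\psi,T\,d\psi\rangle$. Hence $dG=2\operatorname{Re}\langle t_\psi,d\psi\rangle$ on $\mathcal M$.

Move a distance $v$ along the geodesic in direction $-t_\psi$. This gives $0\le G(\psi)-2v\|t_\psi\|+Cv^{3/2}$. Taking $v$ to be a small multiple of $\|t_\psi\|^2$ proves the last claim. ∎

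For $n\le N$, write
$$\hat Y=N^{-1/2}\sum_{i\le n}Y^{(i)},\qquad \mathsf S_\psi=\sqrt N\,G(\psi)+N^{-1/2}\sum_{i\le n}\bar S_\psi^{(i)} .$$
The next lemma is the main estimate. Near an optimal attack, $\mathsf S$ acts as $\hat\Lambda$ plus a nonnegative drift and independent Gaussian noise, even between different collective attacks.

**Lemma 5.** *Let $1\le r\le N^{1/100}$. Suppose $\phi,\psi,\varphi\in\mathcal M$ satisfy $d(\phi,\varphi),d(\psi,\varphi)\le r/\sqrt N$ and $G(\varphi)\le N^{-1/4}$. For $|v|,|v'|\le r$ and $\theta=v-v'$,*
$$\big\langle e^{iv'\mathsf S_\phi}X_\phi^{\otimes n},e^{iv\mathsf S_\psi}X_\psi^{\otimes n}\big\rangle=e^{i\theta\sqrt NG(\varphi)-\frac{n\theta^2W_\varphi}{2N}}\big\langle\phi^{\otimes n},e^{i\theta\hat\Lambda_\varphi}\psi^{\otimes n}\big\rangle+O(r^2N^{-1/12}).$$

*Proof.* Both sides change in the same way under phases, so we may assume that the distances are norm distances. By Lemma 4, $\|t\|=O(N^{-1/12})$ throughout the neighborhood. Therefore $\sqrt NG(\phi)$ and $\sqrt NG(\psi)$ equal $\sqrt NG(\varphi)+O(rN^{-1/12})$. This accounts for the phase factor.

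For one round, Taylor's formula and the moment bounds give
$$e^{iv\bar S_\psi/\sqrt N}X_\psi=X_\psi+\frac{iv}{\sqrt N}u_\psi-\frac{v^2}{2N}\bar S_\psi u_\psi+O(r^3N^{-3/2}).$$
Using Hölder continuity in the quadratic terms, the one-round overlap is
$$\langle\phi,\psi\rangle+\frac{iv}{\sqrt N}\langle X_\phi,u_\psi\rangle-\frac{iv'}{\sqrt N}\langle u_\phi,X_\psi\rangle-\frac{\theta^2}{2N}\|u_\varphi\|^2+O(r^3N^{-5/4}).$$
Both $T^\dagger u_\psi$ and $\Lambda_\varphi\psi$ are orthogonal to $\psi$, and they differ by $O(N^{-1/12})$. Hence
$$\langle X_\phi,u_\psi\rangle-\langle\phi,\Lambda_\varphi\psi\rangle=\langle\phi-\psi,\ T^\dagger u_\psi-\Lambda_\varphi\psi\rangle=O(rN^{-7/12}).$$
By symmetry, $\langle u_\phi,X_\psi\rangle$ has the same approximation. By Eq. (S2), the one-round overlap therefore equals
$$e^{-\theta^2W_\varphi/2N}\langle\phi,e^{i\theta\Lambda_\varphi/\sqrt N}\psi\rangle+O(r^2N^{-13/12}).$$
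The overlap and its approximation both have modulus at most $1$. Their $n$th powers thus differ by at most $n$ times this error. ∎

## Supplemental Material IV: The Gaussian limit of the source

Let $J_n$ be the occupation-number isometry from $\mathrm{Sym}^n(AA')$ into Fock space, in which factors orthogonal to $\phi_\sigma$ count as particles. Then $J_n\phi_\sigma^{\otimes n}=\Omega$.

**Lemma 6.**

*(a) If $n/N\to1$, $Y$ is centered, and $F$ is bounded and continuous, then $J_nF(\hat Y)J_n^\dagger\to F(\xi(Y))$ strongly.*

*(b) The algebra $\mathfrak A$ is the commutant of $\{e^{i\xi(\Lambda)}:\Lambda\text{ centered on }A\}$.*

*(c) Let $\mathsf R=1+\sum_\alpha\hat Y_\alpha^2$, where the $Y_\alpha$ form a basis of the centered operators on $A$. Then $\operatorname{tr}\sigma^{\otimes n}\mathsf R\le C$. For centered $\Lambda,\Lambda'$ on $A$ in a bounded set, and any vector $y$,*
$$\|(e^{i\theta\hat\Lambda}-e^{i\theta\hat\Lambda'})y\|\le C|\theta|(1+|\theta|)\,\|\Lambda-\Lambda'\|\,\|\mathsf R^{1/2}y\| .$$

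*Proof.* (a) Let $\mathcal N$ be the number operator. On $\mathcal N\le n$,
$$J_n\hat YJ_n^\dagger=N^{-1/2}\big[a^\dagger(Y\phi_\sigma)\sqrt{n-\mathcal N}+\sqrt{n-\mathcal N}\,a(Y\phi_\sigma)+Y_\perp\big],$$
where $Y_\perp$ is the second quantization of $Y$ compressed to $\phi_\sigma^\perp$. This converges to $\xi(Y)$ on finite-particle vectors, which form a core. Convergence on a core implies strong resolvent convergence, and hence strong convergence of bounded continuous functions [21, Theorems VIII.25 and VIII.20].

(b) Araki's duality theorem [22] says that the Weyl operators of a closed real subspace have as their commutant the von Neumann algebra of its symplectic complement. The vectors $Y\phi_\sigma$, with $Y$ centered on $A$ or on $A'$, form two real subspaces of $\phi_\sigma^\perp$. They are symplectically orthogonal, because operators on $A$ and $A'$ commute. Each has real dimension $(\dim A)^2-1$, which is half the total. They are therefore symplectic complements.

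(c) The first bound is a variance computation. Put $Z=\Lambda-\Lambda'$. We have $\|\hat Zy\|\le C\|Z\|\|\mathsf R^{1/2}y\|$ and $\|[\hat\Lambda',\hat Z]\|\le C\|Z\|$. Thus
$$\|\hat Ze^{i\theta'\hat\Lambda'}y\|\le C(1+|\theta'|)\|Z\|\|\mathsf R^{1/2}y\|.$$
Duhamel's formula gives the claim. ∎

## Supplemental Material V: Achievability

Let $s$ be Lipschitz on the simplex, and let $\delta>0$. We show that the rule $\ell=Nf(\hat p)-\sqrt Ns(\hat p)$, rounded as in Lemma 1(a), satisfies
$$\limsup_N\ \sup_\Psi\Delta\le\Gamma(s-2\delta). \tag{S3}$$

This is enough. Given an upper semicontinuous $s$ with $\Gamma(s)\le\varepsilon$, the Lipschitz functions
$$s_j(p')=\max_{p\in\mathcal P}\,[s(p)-j|p-p'|]+1/j$$
decrease to $s$ on $\mathcal P$. Equation (S3) with $2\delta=1/j$ bounds the limiting error of each by $\varepsilon$. Letting $j=j(N)$ grow slowly gives both secrecy and Eq. (1).

Set
$$r=N^{1/(100(m+4))},\qquad k=\lceil N/r\rceil,\qquad n=N-k.$$
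Call a quantity *negligible* if it is $O(N^{-j})$ for every $j$, uniformly over $\mathcal M$. The last $k$ rounds are singled out only in the analysis; the protocol uses all $N$.

**Step 1: splitting a collective attack.** Choose a smooth nonincreasing $\chi$ equal to $1$ on $(-\infty,\delta]$ and to $0$ on $[2\delta,\infty)$. Put $\chi_N(x)=\chi(x)-\chi(x+r)$. Its Fourier transform is bounded by $r|\widehat{\chi'}|$, and $\widehat{\chi'}$ decays faster than every power. Define
$$b'_\psi=\chi_N\big(\mathsf S_\psi+s(p_\psi)\big)X_\psi^{\otimes n},\qquad b_\psi=b'_\psi\otimes X_\psi^{\otimes k}.$$

In $X_\psi^{\otimes N}$, the commuting observables $(\bar S_\psi^{(i)},c_i)$ are IID with bounded moments of all orders. Moment bounds for IID sums show that the following events have negligible probability:
$$|\hat p-p_\psi|>N^{-1/3},\qquad \mathsf S_\psi+s(p_\psi)<2\delta-r,\qquad\Big|\sum_{i>n}\bar S_\psi^{(i)}\Big|>\frac{\delta\sqrt N}2 .$$
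Let $g_\psi$ be the part of $X_\psi^{\otimes N}-b_\psi$ on which none of them occurs. On that part $\mathsf S_\psi+s(p_\psi)>\delta$. Taylor's formula for $f$ then gives
$$\sum_iL_\psi^{(i)}\ge\ell+\delta\sqrt N/2-O(N^{1/3}).$$
By Lemma 2(a), $\|g_\psi\|_\ell$ is negligible. So is $\|X_\psi^{\otimes N}-b_\psi-g_\psi\|$.

**Step 2: the overlaps.** Define
$$F^N_\varphi(x)=\mathbb E\,\chi_N^2\big(x+\sqrt NG(\varphi)+s(p_\varphi)+\sqrt{nW_\varphi/N}\,\zeta\big).$$
If $\phi$ and $\psi$ are within $r/\sqrt N$ of $\varphi$, then
$$\langle b'_\phi,b'_\psi\rangle=\langle\phi^{\otimes n},F_\varphi^N(\hat\Lambda_\varphi)\psi^{\otimes n}\rangle+O(r^4N^{-1/12}). \tag{S4}$$
For $G(\varphi)\le N^{-1/4}$, replace $s(p_\phi)$ and $s(p_\psi)$ by $s(p_\varphi)$, at a cost $O(r/\sqrt N)$. Then integrate Lemma 5 against the two Fourier transforms; frequencies above $r$ are negligible. For $G(\varphi)>N^{-1/4}$, the drifts $\sqrt NG$ exceed $N^{1/4}/2$ at all three points for large $N$, and both inner products are negligible.

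Let $\varrho=r/(3\sqrt N)$. Measure each of the last $k$ copies of $ABE$ with an informationally complete POVM, estimate the state linearly, and output a nearest $\varphi\in\mathcal M$. Call this POVM $\{\mathsf E_\varphi\}$. By Hoeffding's inequality, on $\psi^{\otimes k}$ the event $d(\varphi,\psi)>\varrho$ has probability at most $Ce^{-r/C}$. Define
$$\mathsf O=\sum_\varphi F_\varphi^N(\hat\Lambda_\varphi)\otimes\mathsf E_\varphi,\qquad 0\le \mathsf O\le1,$$
$$e(\phi,\psi)=\langle b_\phi,b_\psi\rangle-\langle\phi^{\otimes N},\mathsf O\psi^{\otimes N}\rangle .$$
Since $\sum_\varphi\mathsf E_\varphi=1$,
$$e(\phi,\psi)=\sum_\varphi\Big[\langle b'_\phi,b'_\psi\rangle-\langle\phi^{\otimes n},F^N_\varphi(\hat\Lambda_\varphi)\psi^{\otimes n}\rangle\Big]\langle\phi^{\otimes k},\mathsf E_\varphi\psi^{\otimes k}\rangle .$$
The last factor is bounded by the geometric mean of the two probabilities of outcome $\varphi$. These factors therefore sum to at most $1$ in modulus. Outcomes farther than $\varrho$ from $\phi$ or from $\psi$ contribute negligibly. So $e$ is negligible if $d(\phi,\psi)>2\varrho$, and otherwise it is $O(r^4N^{-1/12})$ by Eq. (S4).

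**Step 3: superposition.** Take $\mu$ from Lemma 3 for a fixed $\eta$. The kernel $e$ is Hermitian, so the Schur test gives
$$\Big|\iint\overline{\mu(\phi)}\mu(\psi)\,e(\phi,\psi)\Big|\le\Big(\int|\mu|^2\Big)\sup_\psi\int|e(\phi,\psi)|\,d\phi\le C_\eta\,r^{m+4}N^{-1/12}\to0 .$$
Here the factor $N^{m/2}$ from Lemma 3 cancels against the volume of the ball.

Apply Lemma 1(a) with $g=\int\mu\,g_\psi\,d\psi$, whose norm $\|g\|_\ell$ is negligible. The remainder $T^{\otimes N}\Psi-g$ lies within $\sqrt{2\eta}+o(1)$ of $\int\mu\,b_\psi\,d\psi$. Since $\eta$ is arbitrary, we obtain, uniformly in $\Psi$,
$$\Delta\le\langle\Psi,\mathsf O\Psi\rangle+o(1)=\sum_\varphi\operatorname{tr}\big[\omega_\varphi F^N_\varphi(\hat\Lambda_\varphi)\big]+o(1). \tag{S5}$$
Here $\omega_\varphi$ is the unnormalized state of $A^n$ given outcome $\varphi$. These states sum to $\sigma^{\otimes n}$.

**Step 4: the limit.** Put $\bar F_\varphi(x)=\mathbb E\chi(x+s(p_\varphi)+\sqrt{W_\varphi}\zeta)$. This function is nonincreasing, and uniformly
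$$F_\varphi^N(x)\le\bar F_\varphi\big(x+\sqrt NG(\varphi)\big)+o(1).$$

Fix $\gamma>0$. At distance at least $\gamma$ from $\mathcal C$, the function $G$ has a positive lower bound. There Markov's inequality gives $\bar F_\varphi(x+\sqrt NG(\varphi))\le C_\gamma(1+x^2)/N$. Since $\hat\Lambda_\varphi^2\le C\mathsf R$, these outcomes contribute $o(1)$ to Eq. (S5).

Choose a finite $\gamma$-net $\{\psi_j\}$ of $\mathcal C$. Assign each remaining $\varphi$ to a $\psi_j$ within distance $2\gamma$. Lemma 4 gives
$$\bar F_\varphi\le\bar F_{\psi_j}+C\sqrt\gamma,\qquad\|\Lambda_\varphi-\Lambda_{\psi_j}\|\le C\sqrt\gamma.$$
The Fourier transform of $\bar F_{\psi_j}'$ is bounded by $|\widehat{\chi'}|$. Lemma 6(c) therefore yields the operator inequality
$$\bar F_{\psi_j}(\hat\Lambda_\varphi)\le\bar F_{\psi_j}(\hat\Lambda_{\psi_j})+C\sqrt\gamma\,\mathsf R .$$

Sum the $\omega_\varphi$ within each class, adding the unassigned ones to any class. The resulting decomposition of $\sigma^{\otimes n}$ is produced from $\phi_\sigma^{\otimes n}$ by a POVM $\{\Pi_j^N\}$ on $A'^n$. Thus
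$$\Delta\le\sum_j\big\langle\phi_\sigma^{\otimes n},\Pi_j^N\bar F_{\psi_j}(\hat\Lambda_{\psi_j})\phi_\sigma^{\otimes n}\big\rangle+C\sqrt\gamma+o(1).$$

Take a sequence of attacks attaining the limit superior in Eq. (S3). Pass to a subsequence along which each $J_n\Pi_j^NJ_n^\dagger$ converges weakly to some $\Pi_j$, where $\Pi_j^N$ is compressed to the symmetric subspace. The limits form a POVM. Each compression commutes with every $J_ne^{i\hat\Lambda}J_n^\dagger$, so Lemma 6(a,b) gives $\Pi_j\in\mathfrak A$.

By Lemma 6(a), the sum converges to $\sum_j\langle\Omega,\Pi_j\bar F_{\psi_j}(\xi(\Lambda_{\psi_j}))\Omega\rangle$. This is at most $\Gamma(s-2\delta)$, because $\chi(x)\le1[x<2\delta]$. Letting $\gamma\to0$ proves Eq. (S3).

**Collective attacks.** Step 1 and Eq. (S4) give directly
$$\Delta\le\operatorname{tr}\sigma^{\otimes n}F_\psi^N(\hat\Lambda_\psi)+o(1).$$
Consider attacks $\psi_N\to\psi$. If $\psi\notin\mathcal C$, this bound tends to zero. If $\psi\in\mathcal C$, the central limit theorem bounds its limit superior by $\mathbb P[\sqrt{V_\psi}\zeta+s(p_\psi)<2\delta]$. The approximation by the $s_j$ then proves achievability in Theorem 1(a). ∎

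## Supplemental Material VI: Converse

Suppose the rules $\ell_N$ satisfy Eq. (1). Fix a POVM $\{\Pi_j\}_{j\ge1}$ and points $\psi_j$ as in Eq. (2). Write $\psi_j=I_j\phi_\sigma$, with isometries $I_j:A'\to BE$.

**The attack.** Introduce an ancilla with basis $|0\rangle,|1\rangle,\dots$, and put
$$\mathsf H_0=\frac\pi2\sum_j\sqrt{\Pi_j}\otimes\big(|j\rangle\langle0|+|0\rangle\langle j|\big).$$
Then $\langle j|e^{i\mathsf H_0}|0\rangle=i\sqrt{\Pi_j}$. By Kaplansky's density theorem, $\mathsf H_0$ is a strong limit of uniformly bounded finite sums
$$\mathsf H=\sum_l\big(e^{i\xi(Y_l)}\otimes C_l+\text{h.c.}\big),$$
where the $Y_l$ are centered on $A'$ and the $C_l$ are ancilla matrices. We can therefore fix such an $\mathsf H$ for which the operators $K_j=\langle j|e^{i\mathsf H}|0\rangle$ make $K_j\Omega$ as close to $i\sqrt{\Pi_j}\Omega$ as we wish.

Take $n=N$, and obtain $\mathsf H^N$ by replacing each $\xi(Y_l)$ with $\hat Y_l$. Eve applies $e^{i\mathsf H^N}$ to the signals and the ancilla, and measures the ancilla. On outcome $j\ge1$ she applies $I_j^{\otimes N}$, and on outcome $0$ she does anything. She keeps $j$, so $\Delta\ge\sum_{j\ge1}\Delta_j$. Here $\Delta_j$ is the error of the unnormalized branch
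$$\Psi_j=I_j^{\otimes N}K_j^N\phi_\sigma^{\otimes N},\qquad K_j^N=\langle j|e^{i\mathsf H^N}|0\rangle.$$

Expand the exponential, and use $e^{i\hat Y}=(e^{iY/\sqrt N})^{\otimes N}$. This gives
$$\Psi_j=\sum_\alpha\mu_\alpha\,\psi_\alpha^{\otimes N}.$$
The coefficients $\mu_\alpha$ are absolutely summable and independent of $N$. Each $\psi_\alpha$ lies in $\mathcal M$, within $O_\alpha(N^{-1/2})$ of $\psi_j$. The same expansion and Lemma 6(a) show that $J_NK_j^N\phi_\sigma^{\otimes N}\to K_j\Omega$.

**A test vector.** Let $\chi$ be smooth, with values in $[0,1]$ and compact support in $(-\infty,-3\delta]$ for some $\delta>0$. Put $p=p_{\psi_j}$, $X=T^{\otimes N}\Psi_j$, and
$$y_\alpha=\chi\big(\mathsf S_{\psi_\alpha}+s(p)\big)X_{\psi_\alpha}^{\otimes N},\qquad y=\sum_\alpha\mu_\alpha y_\alpha .$$
For any fixed hash function, Lemma 1(b) gives $X=g+b$ with $\|g\|_{\ell_N}\le1$, $\|g\|\le2$, and
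$$\Delta_j\ge\|b\|^2\ge2\operatorname{Re}\langle y,X\rangle-\|y\|^2-2|\langle y,g\rangle|. \tag{S6}$$

We claim that the last term vanishes in the limit. Let $\mathcal T$ be the set of $\mathbf c$ for which $|\hat p-p|\le N^{-1/3}$ and the event in Eq. (1) holds. Its probability under $p^{\otimes N}$ tends to one. Since $p$ has positive entries, the $\chi^2$-divergence of $p_{\psi_\alpha}^{\otimes N}$ from $p^{\otimes N}$ is bounded for each $\alpha$. The part of $y_\alpha$ outside $\mathcal T$ therefore tends to zero in norm.

On the part inside $\mathcal T$, Taylor's formula gives $\sum_iL_{\psi_\alpha}^{(i)}\le\ell_N-\delta\sqrt N$ for large $N$. Lemma 2(b) then gives $\langle y_\alpha,g\rangle\to0$. By dominated convergence, $\langle y,g\rangle\to0$, uniformly over hash functions.

**The limit.** Evaluate the other two terms of Eq. (S6) with Lemma 5, taking $\varphi=\psi_j$, where $G=0$. Dominated convergence applies to the Fourier integrals and to the sums over $\alpha$. We get
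$$\Delta_j\ge\langle\Psi_j,\tilde F(\hat\Lambda_{\psi_j})\Psi_j\rangle-o(1),\qquad\tilde F(x)=\mathbb E\,(2\chi-\chi^2)\big(x+s(p)+\sqrt{W_{\psi_j}}\zeta\big).$$
By Lemma 6(a), the right-hand side tends to $\langle K_j\Omega,\tilde F(\xi(\Lambda_{\psi_j}))K_j\Omega\rangle$.

Let $\chi$ increase to the indicator of $(-\infty,0)$, so that $\tilde F$ increases to $F_{\psi_j}$. Then let $K_j\Omega\to i\sqrt{\Pi_j}\Omega$, and take the supremum in Eq. (2). This gives
$$\liminf_N\ \sup_{\rm attacks}\Delta\ge\Gamma(s).$$

For the attack $\psi^{\otimes N}$ with $\psi\in\mathcal C$, the same argument with a single term gives $\liminf\Delta\ge\mathbb P[\sqrt{V_\psi}\zeta+s(p_\psi)<0]$. This completes the proof of Theorem 1. ∎

## Supplemental Material VII: Corollaries and tagged BB84

The function $V(p)$ is upper semicontinuous, because $V_\psi$ is continuous and $\mathcal C$ is compact. Hence Theorem 1 applies to $s_{\rm iid}$.

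*Proof of Corollary 1.* If $\dim A=1$, then $\Lambda_\psi=0$ and the Fock space is one-dimensional. Thus $\Gamma(s_{\rm iid})=\sup_\psi F_\psi(0)\le\varepsilon$. ∎

*Proof of Corollary 2.* Take $s=s_{\rm iid}$ and $q=\Phi^{-1}(1-\varepsilon)$. For extremal $\psi$, the operator $\mathsf F_\psi=F_\psi(\xi(\Lambda_\psi))$ has vacuum mean $\varepsilon$, and it depends only on $\Lambda_\psi/\sqrt{V_\psi}$. This proves the second claim.

Now suppose $\Gamma(s)\le\varepsilon$, and let $\psi,\varphi$ be extremal. The POVMs $(\Pi,1-\Pi)$ and $(1-\Pi,\Pi)$ show that $\langle\Omega,\Pi(\mathsf F_\psi-\mathsf F_\varphi)\Omega\rangle=0$ whenever $0\le\Pi\le1$ in $\mathfrak A$. So $(\mathsf F_\psi-\mathsf F_\varphi)\Omega$ is orthogonal to $\mathfrak A\Omega$.

Differentiating Weyl operators shows that the closure of $\mathfrak A\Omega$ contains the vectors $Y\phi_\sigma$ with $Y$ centered on $A'$. These span the one-particle space, since $\sigma>0$. By Gaussian regression, the one-particle component of $\mathsf F_\psi\Omega$ is
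$$-\frac{e^{-q^2/2}}{\sqrt{2\pi V_\psi}}\,\Lambda_\psi\phi_\sigma .$$
Hence $\Lambda_\psi/\sqrt{V_\psi}=\Lambda_\varphi/\sqrt{V_\varphi}$. ∎

*Proof of Eq. (3).* If $[\Lambda,\sigma]=0$, then $\Lambda_A\phi_\sigma=\Lambda^T_{A'}\phi_\sigma$. The spectral projections of $\xi(\Lambda)$ therefore lie in the center of $\mathfrak A$. The best POVM measures these commuting fields and selects the largest $F_{\psi_j}$.

Given the fields, the events defining the $F_{\psi_j}$ are nested lower half-lines in $\zeta$. Their largest probability is thus the probability of their union. Finally, the union in Eq. (3) is a union of open sets in a finite-dimensional space. It reduces to a countable union, which finite unions approximate. ∎

*Proof of Proposition 1.* Here $A=\mathbb C^2\oplus\mathbb C^4$ and $\sigma=\frac{1-\nu}2I\oplus\frac\nu4I$. The second summand records the basis and bit of a tagged signal. We use four projectors:

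- $Q$, on $A$, selects tagged $Z$-basis signals.
- $P_Z\le Q$ selects those that are detected.
- $P_1$ selects untagged detections.
- $P_X\le P_1$ selects their $X$-error subspace.

Then $M_{\rm key}=\frac14P_1+\frac12P_Z$ and $M_{\rm err}\ge\frac14P_X$.

Fix $(x,y)$ in the stated region, and let $h_2$ be the binary entropy. Give Eve the tag and apply the entropic uncertainty relation [23], together with the tangent bound $1-h_2(e)\ge\kappa_0+\kappa_1e$. For every vector $\psi$, whatever its marginal, this gives
$$H(\psi)\ge\tfrac{\kappa_0}4\langle P_1\rangle+\tfrac{\kappa_1}4\langle P_X\rangle\ge\kappa_0\big\langle M_{\rm key}-\tfrac12Q\big\rangle+\kappa_1\langle M_{\rm err}\rangle. \tag{S7}$$
The second inequality uses $\kappa_1<0<\kappa_0$.

Eve attains equality as follows. She forwards all tagged signals faithfully, transmits the others with probability $4x/(1-\nu)$, and flips their phase with probability $y/x$. Hence $h=x[1-h_2(y/x)]$. Since $f$ touches $h$ at an interior point, its gradient in $(x,y)$ is $(\kappa_0,\kappa_1)$.

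Every optimal attack also attains equality in Eq. (S7). It follows that $P_Z\psi=Q\psi$ and $M_{\rm err}\psi=\frac14P_X\psi$. The difference between the outer terms is nonnegative and homogeneous of degree two, so its gradient vanishes at $\psi$. With $Y=(L_\psi-\kappa_01_{\rm key}-\kappa_11_{\rm err})X_\psi$, this reads
$$T^\dagger Y=-\tfrac{\kappa_0}2Q\psi .$$
Therefore $\Lambda_\psi=-\frac{\kappa_0}2(Q-\frac\nu2)$, and $\operatorname{tr}\sigma\Lambda_\psi^2=\kappa_0^2\nu(2-\nu)/16$.

Outside key rounds, $L_\psi X_\psi$ vanishes. These blocks contribute $\kappa_1^2y$ to $\|Y\|^2$. The two key blocks of $Y$ lie in the orthogonal ranges of $M_{0,\rm key}$ and $M_{1,\rm key}$. By the gradient equation, their total squared norm is
$$\big\|M_{\rm key}^{-1/2}\big(\tfrac{\kappa_1}4P_X-\tfrac{\kappa_0}2P_Z\big)\psi\big\|^2=\kappa_1^2y+\kappa_0^2\nu/4 .$$
Subtracting the squared mean $(\kappa_0\nu/4)^2$ gives the stated $V(p)$, for every optimal attack.

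All the $\Lambda_\psi$ commute with $\sigma$ and are positive multiples of one operator. By Eq. (3), $\Gamma(q\sqrt V)$ is the probability that
$$\zeta'\sin\vartheta+\zeta\cos\vartheta>q$$
for some $\vartheta$ in an interval of length $\Theta$, where $\zeta'$ is another independent standard normal variable. This is Hotelling's tube computation [24]. Inside the sector of these directions, the event says that the radius exceeds $q$, which has probability $\Theta e^{-q^2/2}/2\pi$. The two remaining pieces rotate into one half-plane, of probability $\Phi(-q)$. ∎

## Supplemental Material VIII: The finite-size reduction

*Proof of Theorem 2.* Symmetrize as in Supplemental Material II, and give Eve the $k$ unused rounds in full.

For each $\psi$, some hash function has error at most $\varepsilon$ on $\psi^{\otimes n}$. Choose the first one in a fixed list, so that the choice is measurable. Lemma 1(b) gives $X_\psi^{\otimes n}=g_\psi+b_\psi$ with $\|g_\psi\|_\ell\le1$ and $\|b_\psi\|^2\le\varepsilon$. Set
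$$g=\int\mu\ g_\psi\otimes\psi^{\otimes k}\,d\psi,\qquad b=\int\mu\ b_\psi\otimes\psi^{\otimes k}\,d\psi.$$
The triangle inequality and the Schur test give
$$\|g\|_{\ell-\lambda}^2\le2^{-\lambda}\int|\mu|^2,\qquad\|b\|^2\le\varepsilon\Big(\int|\mu|^2\Big)\int|\langle\phi,\psi\rangle|^k\,d\phi .$$

(a) If $\dim A=1$, then $\mathcal M$ is the whole unit sphere. Let
$$R=\dim\mathrm{Sym}^N(ABE)=\prod_{j=1}^{D-1}\frac{N+j}j\le(N+1)^{D-1}.$$
The function $\mu=R\langle\psi^{\otimes N},\Psi\rangle$ represents $\Psi$ exactly, and $\int|\mu|^2=R$. The overlap integral equals $\prod_{j=1}^{D-1}j/(j+k/2)$. Its product with $R$ is at most $(2N/k)^{D-1}$. Lemma 1(a) gives the claim.

(b) Take $\mu$ from Lemma 3 with $\eta=\varepsilon$, and add the approximation error to $b$. Since $|\langle\phi,\psi\rangle|\le e^{-d(\phi,\psi)^2/2}$, the overlap integral is at most $Ck^{-m/2}$. The stated $\lambda$ makes $\|g\|_{\ell-\lambda}\le\varepsilon$. Lemma 1(a) and $m\le2D-2$ give the claim. ∎
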